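# How Many Outcomes Does Linear Regression with Shuffled Labels Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with shuffled labels and a constant signal-to-noise ratio $b^2$ per outcome, recovering the permutation requires of the order of $\log n$ outcomes. Slawski, Rahmani and Li asked whether the regression parameter can be recovered from few outcomes when many pairs are mismatched. For Gaussian designs, we determine the critical number of outcomes $m^*$ up to an additive $O(\log\log n)$. It is governed by the number of predictors $d$, and equals $\log d/\log(1+b^2)$ once $n$ exceeds a fixed power of $d$.

Above $m^*$, a single estimator is consistent under every permutation, even if no pair is correct. Below $m^*$, no estimator improves on zero after a complete shuffle, and a data-dependent shuffle of any fixed fraction of the labels rules out consistency. In that regime, $k$ mismatches are as harmful as $k$ arbitrary outliers: with $m$ outcomes, the minimax risk is of order $dm/n+(k/n)^2$, and the breakdown point is $1/2$. The main tool is a theorem for general distributions, which shows that a sparse permutation can imitate a change of the joint law while leaking little information. Our results are statistical, and the estimator is not known to be computable in polynomial time.

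## 1 INTRODUCTION

Consider two files on the same $n$ units, one holding predictors $\mathbf x_i\in\mathbb R^d$ and the other holding outcomes $\mathbf y_i\in\mathbb R^m$. If the files are merged without reliable identifiers, some or all outcomes are attached to the wrong predictors. Estimation from such a "broken sample" is a classical problem [2, 7]. The analyst often cares about the relation between the variables more than about the links themselves. This paper determines how many outcomes it takes to learn that relation.

**Model and Problem Statement.**
We observe $\mathbf X\in\mathbb R^{n\times d}$ and

$$\mathbf Y=\mathbf\Pi^*(\mathbf X\mathbf B^*+\sigma\mathbf E).\tag{1}$$

The entries of $\mathbf X$ and $\mathbf E$ are i.i.d. $N(0,1)$, and $\mathbf B^*\in\mathbb R^{d\times m}$ with $m\le d$. The noise level is known, and we scale it to $\sigma=1$. The permutation $\mathbf\Pi^*$ moves at most $k$ indices, and nothing else is assumed about it. In particular, it may be a randomized function of $(\mathbf B^*,\mathbf X,\mathbf E)$, since linkage errors can depend on the contents of the records.

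As in Propositions 1 and 2 of Slawski, Rahmani and Li [26], our reference class is $\mathcal B=\{\mathbf B:\mathbf B^\top\mathbf B=b^2I_m\}$, with $b>0$ fixed. We study the minimax risk

$$\mathcal R(k)=\inf_{\widehat{\mathbf B}}\ \sup_{\mathbf B^*\in\mathcal B}\ \sup_{\mathbf\Pi^*}\ \mathbb E\|\widehat{\mathbf B}-\mathbf B^*\|_F^2,\tag{2}$$

where the inner supremum is over all rules that move at most $k$ indices. The estimator $\widehat{\mathbf B}=0$ has risk $mb^2$.

The paper [26] shows that of the order of $\log n$ outcomes permit recovery of $\mathbf\Pi^*$ given $\mathbf B^*$. It ends with the question whether $\mathbf B^*$ can be recovered when $k/n$ is large and $m$ is small. One case is easy. If $\mathbf\Pi^*$ is independent of the data and has $s\gg\sqrt{nd}$ fixed points, then $\mathbf X^\top\mathbf Y/s$ is consistent already for $m=1$, in the spirit of [16]. The question is substantial when hardly any pairs are correct, or when the mismatches may depend on the data.

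**Main Challenges.**
With few outcomes, the permutation cannot be recovered even if $\mathbf B^*$ is given. An estimator must therefore collect weak evidence from all $n^2$ candidate pairs. These pairs are strongly dependent, and the error probability must be small enough for a union bound over $dm$ parameters.

Lower bounds meet a different obstacle. For arbitrary outliers, one makes two parameters indistinguishable by replacing observations [5]. A permutation cannot replace anything, and the unordered files typically do distinguish two given parameters. One has to make exponentially many parameters look alike, using only values already in the files.

**Proposed Approach and Contributions.**
Let $\rho^2=b^2/(1+b^2)$, and define

$$\psi(\theta)=\frac\theta2\log(1+b^2)-\frac12\log(1-\theta^2\rho^2),\qquad m^*=\max_{0<\theta\le1}\frac{\theta\log n-\log(n/d)}{\psi(\theta)}.\tag{3}$$

Our main result, Theorem 3, gives the following risks for $d\le n^{1-\gamma}$ and $m=O(\log n)$, where $\gamma>0$ is any small constant.

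| | $k\le(\frac12-\gamma)n$ | $k\ge\frac n2+1$ | uniformly random $\mathbf\Pi^*$ |
|---|---|---|---|
| $m\le m^*-C\log\log n$ | $\asymp dm/n+(k/n)^2$ | $\ge(\frac12-o(1))mb^2$ | $(1-o(1))mb^2$ |
| $m\ge m^*+C\log\log n$ | $o(1)$ | $o(1)$ | $o(1)$ |

For example, if $b=1$ and $n\ge d^2$, then $m^*=\log_2d$. Matching almost all pairs requires at least about $2\log_2n$ outcomes [27].

The second row is achieved by a likelihood that ignores the observed order (§2). The first row rests on a construction that turns a sample from one joint law into an approximate sample from another by permuting a few labels (§3).

**Related Work.**
For $m=1$, Hsu, Shi and Sun [14] show that estimation requires a signal-to-noise ratio that grows with $d$. The closest work is by Gong, Wu and Xu [12]. For $m=1$, a uniform shuffle and $d=o(\log n/\log\log n)$, they locate the transition at $b^2\asymp d\log d$, and thereby show that estimation can succeed where matching fails. We treat constant $b$, several outcomes, $d$ up to $n^{1-\gamma}$, and data-dependent partial shuffles. Recovery of the permutation is studied in [6, 20, 21, 27, 28].

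The papers [23, 24, 26] treat mismatches as outliers. The rate $dm/n+(k/n)^2$ is familiar from multivariate regression with arbitrary contamination [10]. What is new here is that permutations alone can force it, and that they cease to do so at $m^*$.

Our criterion is the Gaussian mixture objective used in point set registration [19]. Other pseudo-likelihoods for broken samples appear in [3, 25]. The proof of Lemma 3 adds a truncation to the second moment calculation of [2, 15]. Exponents like the one in (3) occur in channel resolvability [13], and bounding permanents through matrix scaling follows [18].

## 2 APPROACH: AN ORDER-FREE LIKELIHOOD

Let $P$ be the law of a pair $(\mathbf x,\mathbf y)$, let $Q$ be the product of its marginals, and let $L=dP/dQ$. The central quantity of this paper is

$$N_n(P)=\mathbb E_P\min\{L,n\}.\tag{4}$$

A correct pair stands out among $n$ candidates roughly when $L>n$. Thus (4) counts such pairs and gives partial credit $L/n$ to the others. By Jensen's inequality,

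$$N_n(P)\ge\mathbb E_Q\big[nL^2/(L+n)\big]\ge n/(n+1)\ge1/2.$$

Let $\varphi$ be the $N(0,I_m)$ density and $p_{\mathbf B}(\mathbf y|\mathbf x)=\varphi(\mathbf y-\mathbf B^\top\mathbf x)$. We write $P_{\mathbf B}$ for the law of a correctly matched pair, $L_{\mathbf B}$ for the corresponding ratio $L$, and $N=N_n(P_{\mathbf B^*})$. In this section, $\mathbf B^*$ is any matrix with $\|\mathbf B^*\|_{\rm op}\le R$, and the constants $c,C>0$ depend only on $R$.

---

**Algorithm 1** Estimation of $\mathbf B^*$ without matching

**1. Criterion:** Let $f_{\mathbf B}(\mathbf y)=\frac1n\sum_{i=1}^np_{\mathbf B}(\mathbf y|\mathbf x_i)$ and $\Lambda(\mathbf B)=\sum_{j=1}^n\log f_{\mathbf B}(\mathbf y_j)$.

**2. Maximization:** Return a maximizer $\widehat{\mathbf B}$ of $\Lambda$ over $\{\|\mathbf B\|_{\rm op}\le R\}$.

---

**Rationale.**
The criterion does not depend on $\mathbf\Pi^*$. All $\mathbf B\in\mathcal B$ give the same expected density $\mathbb Ef_{\mathbf B}$, so the information lies in the fluctuations of $f_{\mathbf B}$ caused by the realized design. The next two lemmas show that these fluctuations are worth about $N$ observations. Put $W=\log(p_{\mathbf B}/p_{\mathbf B^*})$ and

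$$\Delta(\mathbf B)=\mathbb E_{P_{\mathbf B^*}}\big[\min\{L_{\mathbf B^*},n\}\,\min\{1,W^2\}\big].$$

**Lemma 1.** *If $\|\mathbf B\|_{\rm op}\le R$, then $\mathbb E\exp\{(\Lambda(\mathbf B)-\Lambda(\mathbf B^*))/2\}\le Ce^{-c\Delta(\mathbf B)}$.*

**Lemma 2.** *For every $\mathbf B$, we have $\Delta(\mathbf B)\ge cN\min\{1,\|\mathbf B-\mathbf B^*\|_F^2/m^2\}$.*

Combining the lemmas with a covering argument gives the following guarantee.

**Theorem 1.** *Suppose that $n\ge2$ and $N\ge Cdm\log n$. With probability at least $1-n^{-2}$, simultaneously for all permutations $\mathbf\Pi^*$,*

$$\|\widehat{\mathbf B}-\mathbf B^*\|_F^2\le C\,\frac{dm^3\log n}{N}.$$

## 3 PERMUTATIONS THAT IMITATE OUTLIERS

In this section, the distributions are general and the constants are universal. We assume that $J=\mathbb E_PL<\infty$. Let $\mathrm{Br}_n(P)$ be the law of $n$ i.i.d. pairs from $P$ after a uniform shuffle of the labels. Our first statement bounds the information that survives such a shuffle.

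**Lemma 3.** $\ \mathrm{KL}(\mathrm{Br}_n(P)\,\|\,Q^n)\le C\,N_n(P)\log(enJ)$.

We now turn to sparse shuffles. Let $P_0$ have the same marginals as $P$, with $L_0=dP_0/dQ$, and let $\beta\in(0,1)$. The goal is to make a sample from $P$ resemble a sample from

$$G=(1-\beta)P_0+\beta Q.$$

This law depends on $P$ only through its marginals.

---

**Algorithm 2** A sparse shuffle that imitates $G$

**1. Selection:** Let $\kappa=(1-\beta)\min\{L,L_0\}$. Independently for each $i$, leave pair $i$ in place with probability $\kappa(\mathbf x_i,\mathbf y_i)/L(\mathbf x_i,\mathbf y_i)$. Let $M$ be the set of remaining indices.

**2. Re-pairing:** Let $T=\beta+(1-\beta)(L_0-L)_+$. Draw a permutation $\pi$ of $M$ with probability proportional to $\prod_{i\in M}T(\mathbf x_i,\mathbf y_{\pi(i)})$. Attach $\mathbf y_{\pi(i)}$ to $\mathbf x_i$ for $i\in M$.

---

**Theorem 2.** *Apply Algorithm 2 to $n$ i.i.d. pairs from $P$. Then $|M|\sim\mathrm{Bin}(n,p)$ with $p=\beta+(1-\beta)\mathrm{TV}(P,P_0)$. The law $\mathcal O$ of the output satisfies*

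$$\mathrm{KL}(\mathcal O\,\|\,G^n)\le C(1+\Gamma)\log\frac{enJ}\beta,\tag{5}$$

*where $\Gamma=\int\min\{nH,H^2/\beta^2\}\,dQ$ and $H=\beta L+|L-L_0|$.*

An adversary who may overwrite observations changes about $n\,\mathrm{TV}(P,P_0)$ of them to imitate $P_0$. For $\beta\asymp\mathrm{TV}(P,P_0)$, Algorithm 2 touches a comparable number but only reorders them. In our application, the right side of (5) is at most $N$ times logarithmic factors. If this is much smaller than $d$, the output cannot reveal a direction in $\mathbb R^d$.

## 4 THE NUMBER OF OUTCOMES

We return to the class $\mathcal B$, on which $N$ is constant. Constants may now depend on $b$ and $\gamma$.

**Lemma 4.** *Let $\bar N=\min_{0\le\theta\le1}n^{1-\theta}e^{m\psi(\theta)}$. Then $c\bar N/\sqrt m\le N\le\bar N$.*

The number $m^*$ in (3) is the smallest real $m$ for which $\bar N\ge d$.

**Theorem 3.** *Fix $b>0$ and $\gamma\in(0,1/2)$. There is a constant $C_0$ such that the following holds as $n\to\infty$, uniformly over $2m\le d\le n^{1-\gamma}$, $m\le\gamma^{-1}\log n$ and $0\le k\le n$.*

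*(a) If $m\ge m^*+C_0\log\log n$, then $N\ge d\log^5n$ and*

$$c\Big(\frac kn\Big)^2\frac d{N\log^3n}\ \le\ \mathcal R(k)\ \le\ C\,\frac{d\log^4n}N.$$

*Algorithm 1 with $R=b$ attains the upper bound for all $k$.*

*(b) If $m\le m^*-C_0\log\log n$, then:*

- *(i) $\mathcal R(k)\asymp dm/n+(k/n)^2$ for $k\le(1/2-\gamma)n$;*
- *(ii) $\mathcal R(k)\ge(1/2-o(1))\,mb^2$ for $k\ge n/2+1$;*
- *(iii) if $\mathbf\Pi^*$ is uniform and independent of the data, every estimator has worst-case risk at least $(1-o(1))\,mb^2$.*

For larger $m$, applying Algorithm 1 to blocks of $O(\log n)$ columns still gives a vanishing relative error.

**Size of the threshold.**
Taking $\theta=1$ in (3) bounds $m^*$ from below. The inequalities $\psi(\theta)\ge\theta\psi'(0)$ and $\theta\log n-\log(n/d)\le\theta\log d$ bound it from above. Together,

$$\frac{\log d}{\log(1+b^2)}\le m^*\le\frac{2\log d}{\log(1+b^2)}.$$

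By convexity of $\psi$, the left inequality is an equality when

$$\frac{\log n}{\log d}\ge\frac{\psi'(1)}{\psi(1)}=\frac12+\frac{b^2}{\log(1+b^2)}.$$

The window in Theorem 3 is $o(m^*)$ whenever $n\le\exp(d^{o(1)})$.

**Mismatches as outliers.**
Fix any fraction $k/n\in(0,1/2)$. Below the threshold, the upper bound in (b)(i) is achieved by an estimator that allows arbitrary outliers. Knowing that the errors form a permutation therefore gains at most a constant factor.

Above the threshold, this knowledge turns a constant error into a vanishing one. By (a), the risk is then $d/N$ up to logarithmic factors, whether one percent or all of the labels are shuffled.

## 5 CONCLUSION

The regression parameter can be recovered from arbitrarily mismatched data with about $\log d$ outcomes, and (3) gives the sharp constant. The same threshold decides whether consistency is possible under a small fraction of data-dependent mismatches, and whether a fraction above one half can be tolerated.

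Two questions remain open. First, the bounds in Theorem 3(a) do not match when $k/n$ is polynomially small. Second, the only implementation of Algorithm 1 for which we have a guarantee is a search over a grid of size $n^{O(dm)}$. The low-degree lower bound in [17] suggests that no polynomial-time method reaches $m^*$ under a complete shuffle when $d$ is a power of $n$.

## Appendix

Standard concentration inequalities are used as in [4].

**Proof of Lemma 1.** Since $\Lambda$ ignores the order of the labels, we may take $\mathbf\Pi^*=I$. Write $f_*=f_{\mathbf B^*}$ and $Z=\sqrt n\,\|\sqrt{f_{\mathbf B}}-\sqrt{f_*}\|_{L^2}$. Given $\mathbf X$, the labels are independent. The AM–GM inequality gives

$$\mathbb E\big[e^{(\Lambda(\mathbf B)-\Lambda(\mathbf B^*))/2}\,\big|\,\mathbf X\big]=\prod_j\int\sqrt{f_{\mathbf B}/f_*}\ p_{\mathbf B^*}(\cdot|\mathbf x_j)\le\Big(\int\sqrt{f_{\mathbf B}f_*}\Big)^n\le e^{-Z^2/2}.$$

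The squared Hellinger distance is jointly convex, and is at most $\|u-u'\|^2/4$ between $N(u,I)$ and $N(u',I)$. Hence $\mathbf X\mapsto\sqrt{nf_{\mathbf B}}\in L^2$ is $R/2$-Lipschitz, and $Z$ is $R$-Lipschitz. Gaussian concentration and the Poincaré inequality yield

$$\mathbb Ee^{-Z^2/2}\le e^{-(\mathbb EZ)^2/8}+e^{-(\mathbb EZ)^2/(8R^2)},\qquad(\mathbb EZ)^2\ge\mathbb EZ^2-R^2.$$

It remains to prove that $\mathbb EZ^2\ge c\Delta(\mathbf B)$.

Fix $\mathbf y$. Let $a_i=p_{\mathbf B^*}(\mathbf y|\mathbf x_i)$ and $a_i'=p_{\mathbf B}(\mathbf y|\mathbf x_i)$. Denote their means by $q,q'$, their sums over $i$ by $F,F'$, and a generic copy by $(a,a')$. We claim that

$$V:=\mathbb E\frac{(F-F')^2}{F+F'}\ge\frac{A_0}{24},\qquad A_0:=n\,\mathbb E\frac{(a-a')^2}{nq+a+a'}.\tag{6}$$

Put $w=n(q+q')$. By Jensen's inequality, $V\ge V_0:=n^2(q-q')^2/w$. If $q'>2q$, then $V_0\ge w/9\ge A_0/9$ and (6) holds. Otherwise,

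$$A:=n\,\mathbb E\frac{(a-a')^2}{w+a+a'}\ge A_0/3.$$

If $V_0\ge A/4$, then (6) holds again, so assume that $V_0<A/4$.

Let $g=(a-a')/(w+a+a')$ and $\Xi=\sum_i(g_i-\mathbb Eg)$. Then $n\,\mathbb E[(w+a+a')g^2]=A$, so $\mathbb Eg^2\le A/(nw)$. Consequently,

$$\mathbb E[(F-F')\Xi]=A-n(q-q')\mathbb Eg\ge A-\sqrt{V_0A/n}\ge A/2,$$

$$\begin{aligned}\mathbb E[(F+F')\Xi^2]&=n\,\mathbb E[(a+a')(g-\mathbb Eg)^2]+(n-1)w\operatorname{Var}g\\&\le2n\,\mathbb E[(a+a')g^2]+(n+1)w\,\mathbb Eg^2\le2A.\end{aligned}$$

The Cauchy–Schwarz inequality gives $V\ge A/8$, which proves (6).

Finally, $Z^2\ge\frac12\int(F-F')^2/(F+F')\,d\mathbf y$. Integrating (6) and writing $L=L_{\mathbf B^*}$, we obtain

$$48\,\mathbb EZ^2\ge\mathbb E_{P_{\mathbf B^*}}\frac{n(1-e^W)^2}{n/L+1+e^W}\ge\mathbb E_{P_{\mathbf B^*}}\Big[\frac{nL}{L+n}\cdot\frac{(1-e^W)^2}{1+e^W}\Big]\ge\frac{\Delta(\mathbf B)}{12}.$$

The last step uses $(1-e^W)^2/(1+e^W)\ge\min\{1,W^2\}/6$. ∎

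**Proof of Lemma 2.** Rotate $\mathbf x$ and $\mathbf y$ so that the coordinates satisfy $y_l=b_lx_l+e_l$ for $l\le m$, with $0\le b_l\le R$. Then $L_{\mathbf B^*}=\prod_lL_l$, where $L_l$ depends only on $(x_l,e_l)$. Direct calculation gives $\mathbb EL_l=1+b_l^2$ and $\mathbb EL_l^{-1}=1$.

With $\mathbf A=\mathbf B-\mathbf B^*$, we have $W=\langle\mathbf e,\mathbf A^\top\mathbf x\rangle-\|\mathbf A^\top\mathbf x\|^2/2$. By averaging, there are $i,j\le m$ such that

$$A_{ij}^2+\sum_{l>m}A_{lj}^2\ge\|\mathbf A\|_F^2/m^2.\tag{7}$$

Write $L_{\mathbf B^*}=L'L''$ with $L''=\prod_{l\in\{i,j\}}L_l$. Condition on $(x_l,e_l)$ for all $l\le m$ outside $\{i,j\}$, which fixes $L'$.

Conditionally, $W$ is a quadratic polynomial in standard Gaussian variables. Its coefficient of $x_le_j$ is $A_{lj}$, so its second moment is at least the left side of (7). By hypercontractivity, its fourth moment is at most $81$ times its squared second moment. The Paley–Zygmund inequality gives $W^2\ge\|\mathbf A\|_F^2/(2m^2)$ with conditional probability at least $1/324$.

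By Markov's inequality, $L''<1/648$ has conditional probability at most $1/648$. Therefore

$$\Delta(\mathbf B)\ge c\,\mathbb E\min\{L',n\}\cdot\min\{1,\|\mathbf A\|_F^2/m^2\}.$$

To conclude, note that $N\le(1+\mathbb EL'')\,\mathbb E\min\{L',n\}\le C\,\mathbb E\min\{L',n\}$. ∎

**Proof of Theorem 1.** Since $N\le n$, the assumption implies that $n$ is large and $d\le n$. Let $\mathcal N$ be an $n^{-3}$-net of $\{\|\mathbf B\|_{\rm op}\le R\}$ in Frobenius norm, with $\log|\mathcal N|\le Cdm\log n$.

With probability at least $1-2ne^{-2n}$, all rows of $\mathbf X$ and $\mathbf E$ have norm at most $3\sqrt n$. On this event, moving $\mathbf B$ by $n^{-3}$ changes each $\log p_{\mathbf B}(\mathbf y_j|\mathbf x_i)$ by at most $Cn^{-2}$. The net point $\mathbf B'$ nearest to $\widehat{\mathbf B}$ thus satisfies $\Lambda(\mathbf B')\ge\Lambda(\mathbf B^*)-1$.

By Lemma 1, Markov's inequality and a union bound, with probability at least $1-n^{-2}/2$ every net point with this property has $\Delta\le C'dm\log n$. Apply Lemma 2 to $\mathbf B'$. The assumption on $N$ excludes that the minimum there equals one, so $\|\mathbf B'-\mathbf B^*\|_F^2\le Cdm^3\log n/N$. The distance from $\mathbf B'$ to $\widehat{\mathbf B}$ is negligible, and none of these events involves $\mathbf\Pi^*$. ∎

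**Proof of Lemma 3.** Let $\mathcal E=\{L>n\}$, $\epsilon=P(\mathcal E)$ and $t=\mathbb E_P[L;L\le n]$, so that $N_n(P)=n\epsilon+t$. Condition on which of the original pairs lie in $\mathcal E$ and on where the shuffle sends their labels. Let $K$ be the number of other pairs. Convexity of the divergence gives

$$\mathrm{KL}(\mathrm{Br}_n(P)\|Q^n)\le n\epsilon\,\mathrm{KL}(P(\cdot|\mathcal E)\|Q)+\mathbb E\,\mathrm{KL}\big(\mathrm{Br}_K(P(\cdot|\mathcal E^c))\,\|\,Q^K\big).$$

By Jensen's inequality, the first term is at most $n\epsilon\log(J/\epsilon^2)\le n\epsilon\log(Jn^2)+1$.

For the second term, let $\mathcal K$ be the integral operator with kernel $L\mathbf 1_{\mathcal E^c}$. Its norm is at most one by the Schur test, and $\operatorname{tr}\mathcal K\mathcal K^*=t$. The relevant likelihood ratio is

$$(1-\epsilon)^{-K}\operatorname{perm}\big[(L\mathbf 1_{\mathcal E^c})(\mathbf x_i,\mathbf y_j)\big]/K!.$$

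Expanding its square produces pairs of matchings, whose union is a collection of cycles. With $\pi$ a uniform permutation of $K$ elements, the second moment under $Q^K$ is therefore $(1-\epsilon)^{-2K}$ times

$$\mathbb E_\pi\prod_{\text{cycles }\mathcal C\text{ of }\pi}\operatorname{tr}(\mathcal K\mathcal K^*)^{|\mathcal C|}\le\mathbb E_\pi t^{\#\text{cycles}}=\prod_{j=1}^K\Big(1+\frac{t-1}j\Big)\le e^{t\log(en)}.$$

The divergence is at most the logarithm of the second moment. Since $\mathbb EK=n(1-\epsilon)$, the second term is at most $2n\epsilon+t\log(en)$. The additive constant in the first term is absorbed because $N_n(P)\ge1/2$. ∎

**Proof of Theorem 2.** The claim about $|M|$ follows from $1-\int\kappa\,dQ=p$.

*Step 1: a ratio of permanents.* Put $S=L-\kappa$ and $D=T-\beta$, so that $0\le S,D\le H$. The pairs left in place have density $\kappa/(1-p)$ with respect to $Q$. Before re-pairing, the pairs in $M$ have density $S/p$.

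Since $dG/dQ=\kappa+T$, a sample from $G$ has the same description with $T/p$ in place of $S/p$. By data processing, it suffices to compare the two laws on $M$, given $M$.

Let $K=|M|\ge1$, and number these pairs $1,\dots,K$. Summing over their original order shows that the output on $M$ has density

$$\frac{\operatorname{perm}[S(\mathbf x_i,\mathbf y_j)]}{\operatorname{perm}[T(\mathbf x_i,\mathbf y_j)]}\ \prod_{i=1}^K\frac{T(\mathbf x_i,\mathbf y_i)}p$$

with respect to $Q^K$.

The functions $S$ and $T$ have the same marginal integrals, say $a(\mathbf x)$ and $a'(\mathbf y)$, and these lie in $[\beta,1]$. Set $\tilde S=pS/(aa')$ and $\tilde T=pT/(aa')$. The ratio of permanents is unchanged by this scaling and by re-pairing. Thus

$$\mathrm{KL}(\mathcal O\|G^n)\le\mathbb E\log\frac{\operatorname{perm}\tilde S}{K!}-\mathbb E\log\frac{\operatorname{perm}\tilde T}{K!},\tag{8}$$

where the pairs are i.i.d. with density $S/p$.

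We bound both terms given $K$, using $\Gamma_K=\int\min\{KH/p,H^2/\beta^2\}\,dQ$. This suffices because $\mathbb E\Gamma_K\le\Gamma$ by concavity.

*Step 2: the first term.* The function $\tilde S$ is the likelihood ratio of $(S/p)\,dQ$ against the product of its own marginals. Since $\tilde S\le pS/\beta^2$ and $S\le L$, we have $\mathbb E\tilde S\le J/\beta^2$ and $\mathbb E\min\{\tilde S,K\}\le\Gamma_K$. By Lemma 3, the first term of (8) is at most $C\Gamma_K\log(enJ/\beta)$.

*Step 3: a lower bound on the second permanent.* We use two classical results. A matrix with positive entries can be made doubly stochastic by scaling its rows and columns [22]. A doubly stochastic $K\times K$ matrix has permanent at least $K!/K^K$ [8, 9].

Write a positive matrix as $A_{ij}=u_i\bar A_{ij}u_j'$ with $\bar A$ doubly stochastic. For every doubly stochastic $\Theta$, we have $\sum\Theta_{ij}\log(\Theta_{ij}/\bar A_{ij})\ge0$. Hence

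$$-\log\frac{K^K\operatorname{perm}A}{K!}\le-\sum_i\log(u_iu_i')\le\sum_{i,j}\Theta_{ij}\log\frac{\Theta_{ij}}{A_{ij}}.\tag{9}$$

Define

$$g_i=\frac\beta{a(\mathbf x_i)},\qquad g_j'=\frac\beta{a'(\mathbf y_j)},\qquad\tau=\frac{\beta K}p,\qquad F_{ij}=\frac{p\,D(\mathbf x_i,\mathbf y_j)}{K\,a(\mathbf x_i)a'(\mathbf y_j)}\,\mathbf 1_{\{i\ne j\}}.$$

Then $A=F+gg'^\top/\tau$ is positive, and $A\le\tilde T/K$ entrywise. For $i\ne j$, the variables $\mathbf x_i$ and $\mathbf y_j$ are independent, and

$$\mathbb E[F_{ij}|\mathbf x_i]=\frac{1-g_i}K,\qquad\mathbb E[F_{ij}|\mathbf y_j]=\frac{1-g_j'}K,\qquad\mathbb Eg_i=\mathbb Eg_j'=\frac\beta p.\tag{10}$$

We construct $\Theta$ by shrinking $F$ and filling the deficits with a rank-one matrix. Let $s_i$ and $s_j'$ be the row and column sums of $F$, and put

$$\bar F_{ij}=\frac{F_{ij}}{\max\{1,s_i\}\max\{1,s_j'\}}.$$

The removed mass satisfies

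$$\lambda:=\sum_{i,j}(F_{ij}-\bar F_{ij})\le\sum_i(s_i-1)_++\sum_j(s_j'-1)_+.$$

Let $r_i,r_j'\in[0,1]$ be one minus the row and column sums of $\bar F$, and let $t=\sum r_i=\sum r_j'$. The matrix $\Theta=\bar F+rr'^\top/t$ is doubly stochastic, where the second summand is omitted if $t=0$.

Write $\mathrm{kl}(r,g)=r\log(r/g)-r+g$. The log-sum inequality and $\bar F\le F$ bound the right side of (9) by

$$\begin{aligned}&\sum_ir_i\log\frac{r_i}{g_i}+\sum_jr_j'\log\frac{r_j'}{g_j'}+t\log\frac\tau t\\&\qquad\le\sum_i\mathrm{kl}(r_i,g_i)+\sum_j\mathrm{kl}(r_j',g_j')+\Big(t+\tau-\sum_ig_i-\sum_jg_j'\Big).\end{aligned}\tag{11}$$

Since $t=K-\sum F_{ij}+\lambda$, (10) shows that the last bracket has expectation at most $1+\mathbb E\lambda$.

*Step 4: fluctuations of the row and column sums.* Let $\omega_g(z)=\min\{|z|,z^2/g\}$. This function satisfies $\omega_g(z+z')\le4\omega_g(z)+4\omega_g(z')$. Put

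$$\xi_i=s_i-1+g_i,\qquad\xi_j'=s_j'-1+g_j',\qquad\Omega=\sum_i\omega_{g_i}(\xi_i)+\sum_j\omega_{g_j'}(\xi_j').$$

As $(s_i-1)_+=(\xi_i-g_i)_+\le\omega_{g_i}(\xi_i)$, and likewise for columns, we have $\lambda\le\Omega$.

For $r\in[0,1]$ and $g\in[\beta,1]$, the quantity $\mathrm{kl}(r,g)$ is at most $(r-g)^2/g$ and at most $|r-g|\log(e/\beta)$. Hence $\mathrm{kl}(r,g)\le\log(e/\beta)\,\omega_g(r-g)$. Moreover, $r_i-g_i=\lambda_i-\xi_i$, where $\lambda_i$ is the mass removed from row $i$, and the same holds for columns. The expectation of (11) is therefore at most $1+C\log(e/\beta)\,\mathbb E\Omega$.

By (10),

$$\xi_i=\sum_{j\ne i}\big(F_{ij}-\mathbb E[F_{ij}|\mathbf x_i]\big)-\frac{1-g_i}K,$$

and the summands are independent given $\mathbf x_i$. Split each $F_{ij}$ according to whether $F_{ij}\le g_i$. Bound the centered sum of the small parts in $L^2$ and that of the large parts in $L^1$. This gives

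$$\mathbb E\,\omega_{g_i}(\xi_i)\le C\Big(\frac1K+\sum_{j\ne i}\mathbb E\,\omega_{g_i}(F_{ij})\Big).$$

For $i\neq j$, the pair $(\mathbf x_i,\mathbf y_j)$ has density $aa'/p^2$, and $F_{ij}/g_i\le pD/(K\beta^2)$. Hence

$$\mathbb E\,\omega_{g_i}(F_{ij})\le\frac1{Kp}\int D\min\Big\{1,\frac{pD}{K\beta^2}\Big\}\,dQ\le\frac{\Gamma_K}{K^2}.$$

Columns are treated in the same way, so $\mathbb E\Omega\le C(1+\Gamma_K)$. The second term of (8) is thus at most $C(1+\Gamma_K)\log(e/\beta)$, and (5) follows. ∎

**Proof of Lemma 4.** Use the coordinates from the proof of Lemma 2, and diagonalize the covariance of each pair $(x_l,y_l/\sqrt{1+b^2})$. This gives

$$\log L=\sum_{l=1}^m\Big[\frac12\log(1+b^2)+\frac\rho2(\xi_l^2-\zeta_l^2)\Big],$$

with $\xi_l,\zeta_l$ i.i.d. $N(0,1)$. Hence $\mathbb EL^\theta=e^{m\psi(\theta)}$. The upper bound follows from $\min\{L,n\}\le L^\theta n^{1-\theta}$.

For the lower bound, let $\theta$ attain $\bar N$. Let $\mathbb E_\theta$ refer to the law tilted by $L^\theta$, and put $Z=\log(L/n)$. Then

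$$N=\bar N\,\mathbb E_\theta\min\{e^{(1-\theta)Z},e^{-\theta Z}\}.$$

By optimality of $\theta$, the mean $\mathbb E_\theta Z$ is zero if $0<\theta<1$, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. In each case, the integrand is at least $e^{-C_1}$ when $|Z-\mathbb E_\theta Z|\le C_1$.

Under the tilted law, $Z-\mathbb E_\theta Z$ is a sum of $m$ i.i.d. terms with variance in $[c,C]$ and bounded third absolute moment. For a large constant $C_1$, the event above has probability at least $c/\sqrt m$. This follows from Chebyshev's inequality if $\operatorname{Var}_\theta Z\le C_1^2/4$, and from the Berry–Esseen theorem otherwise. ∎

The lower bounds in Theorem 3 use the following standard link between information and risk.

**Lemma 5.** *Let $\mathbf V$ be uniform among the $d'\times r$ matrices with orthonormal columns. Any estimator based on data $\mathcal D$ satisfies $\mathbb E\|\widehat{\mathbf V}-\mathbf V\|_F^2\ge r-6I(\mathbf V;\mathcal D)/d'$.*

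**Proof.** A standard Gaussian matrix has polar decomposition $\mathbf V\mathbf S$, where $\mathbf S$ is independent of $\mathbf V$ and $\mathbb E\mathbf S=sI$. We have $\mathbb E\operatorname{tr}\mathbf S^2=d'r$ and $\mathbb E\operatorname{tr}\mathbf S^4=d'r(d'+r+1)$, so Hölder's inequality gives $s^2\ge d'/3$. By Jensen's inequality, $\mathbb Ee^{\langle\mathbf A,\mathbf V\rangle}\le\exp(3\|\mathbf A\|_F^2/(2d'))$ for every $\mathbf A$.

The Donsker–Varadhan formula now shows that the divergence of the posterior from the prior is at least $d'\|\mathbb E[\mathbf V|\mathcal D]\|_F^2/6$. The claim follows because the Bayes risk is $r-\mathbb E\|\mathbb E[\mathbf V|\mathcal D]\|_F^2$. ∎

**Proof of Theorem 3.**

*The size of $N$.* Suppose that $m\ge m^*$. The expression minimized in Lemma 4 is at least $de^{(m-m^*)\psi(\gamma/2)}$ for $\theta\ge\gamma/2$, and at least $dn^{\gamma/2}$ for $\theta<\gamma/2$. For large $C_0$, this gives $N\ge d\log^5n$ in case (a).

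The maximizer in (3) is at least $\gamma$, because $m^*>0$. For $m\le m^*$, it follows that $\bar N\le de^{-(m^*-m)\psi(\gamma)}$. This gives $N\le d/\log^4n$ in case (b). In both cases, $\log J=m\log(1+b^2)\le C\log n$.

*Upper bound in (a).* Apply Theorem 1. On its exceptional event, the loss is at most $4mb^2$.

*Part (b)(iii).* Draw $\mathbf B^*$ uniformly from $\mathcal B$. The product law $Q$ is the same for all members of $\mathcal B$. By Lemma 3, the mutual information between $\mathbf B^*$ and the data is at most $CN\log n=o(d)$. By Lemma 5, the Bayes risk is $(1-o(1))mb^2$.

*Part (b)(ii).* In the experiment just described, draw a second parameter $\mathbf B'$ and a second shuffle from the posterior. Undoing the two shuffles gives correctly matched label matrices $\mathbf Y^\circ$ and $\mathbf Y'$. They differ by a permutation $\pi$. The triples $(\mathbf B^*,\mathbf X,\mathbf Y^\circ)$ and $(\mathbf B',\mathbf X,\mathbf Y')$ have the same law, and $\mathbb E\|\mathbf B^*-\mathbf B'\|_F^2$ is twice the Bayes risk.

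List the indices cycle by cycle, and cut the list at position $\lceil(n+1)/2\rceil$. The identity $(c_1\cdots c_l)=(c_1\cdots c_j)(c_j\cdots c_l)$ then factors $\pi$ into two permutations, each moving at most $n/2+1$ indices. Hence some arrangement $\widetilde{\mathbf Y}$ is within $k$ moves of both $\mathbf Y^\circ$ and $\mathbf Y'$.

The data $(\mathbf X,\widetilde{\mathbf Y})$ thus arise from an admissible rule under either parameter. For any estimator computed from them, the sum of the two risks is at least $\frac12\mathbb E\|\mathbf B^*-\mathbf B'\|_F^2=(1-o(1))mb^2$.

*Upper bound in (b)(i).* We use a minimum distance estimator [29]. Let $\mathcal A$ consist of the sets $\{p_{\mathbf B}>p_{\mathbf B'}\}$ with $\mathbf B,\mathbf B'\in\mathcal B$. Membership is decided by the sign of a quadratic polynomial in $2dm$ parameters, so $\mathcal A$ has VC dimension $O(dm)$ [11].

Let $\epsilon_n$ be the largest deviation over $\mathcal A$ between $P_{\mathbf B^*}$ and the empirical law of the correct pairs. The VC and bounded differences inequalities give $\mathbb E\epsilon_n^2\le Cdm/n$ and $\mathbb P(\epsilon_n>\gamma/2)\le e^{-cn}$.

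Let $\widehat{\mathbf B}\in\mathcal B$ minimize the largest deviation over $\mathcal A$ from the observed empirical law. Then $\mathrm{TV}(P_{\widehat{\mathbf B}},P_{\mathbf B^*})\le2k/n+2\epsilon_n$.

Write $\mathbf A=\mathbf B-\mathbf B'$, let $\Phi$ be the standard normal distribution function, and let $g\sim N(0,1)$. Concavity of $z\mapsto\Phi(\sqrt z/2)$ gives

$$\mathrm{TV}(P_{\mathbf B},P_{\mathbf B'})=\mathbb E\big[2\Phi(\|\mathbf A^\top\mathbf x\|/2)-1\big]\ge\mathbb E\big[2\Phi(\|\mathbf A\|_F|g|/2)-1\big]=\frac2\pi\arctan\frac{\|\mathbf A\|_F}2.$$

If $\epsilon_n\le\gamma/2$, the total variation distance above is at most $1-\gamma$, so $\|\widehat{\mathbf B}-\mathbf B^*\|_F\le C(k/n+\epsilon_n)$. The complementary event contributes at most $4mb^2e^{-cn}$ to the risk.

*The term $dm/n$ in (b)(i).* Take $\mathbf\Pi^*=I$. Let $\mathbf B_0=[bI_m;0]$ and $\mathbf B^*=[\sqrt{b^2-\delta^2}\,I_m;\ \delta\mathbf V]$, where $\mathbf V$ is as in Lemma 5 with $d'=d-m$ and $r=m$. The mutual information is at most $n\|\mathbf B^*-\mathbf B_0\|_F^2/2\le nm\delta^2$. For $\delta^2=(d-m)/(12n)$, Lemma 5 gives a risk of at least $m\delta^2/2\ge cdm/n$.

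*A reduction for the two remaining bounds.* Let $k\ge1$ and $\beta=k/(32n)$. For a unit vector $\mathbf v\in\mathbb R^{d-m}$ and $\delta\le b$, form $\mathbf B_{\mathbf v}\in\mathcal B$ by replacing the first column of $\mathbf B_0$ with $(\sqrt{b^2-\delta^2},0,\dots,0,\delta\mathbf v^\top)^\top$. Then $\|\mathbf B_{\mathbf v}-\mathbf B_0\|_F^2\le2\delta^2$.

Draw $\mathbf v$ uniformly. Suppose that some rule permutes a set of expected size at most $k/16$. Suppose also that, after a change of $o(1)$ in total variation, its output has mutual information at most $d/48$ with $\mathbf v$. We claim that then

$$\mathcal R(k)\ge\delta^2/4.\tag{12}$$

Indeed, any $\widehat{\mathbf B}$ yields a $\widehat{\mathbf v}$ in the unit ball with $\|\widehat{\mathbf B}-\mathbf B_{\mathbf v}\|_F\ge\delta\|\widehat{\mathbf v}-\mathbf v\|$. By Lemma 5, the risk of $\widehat{\mathbf v}$ under the changed law is at least $3/4$. We make the rule admissible by doing nothing if the set has more than $k$ elements, an event of probability at most $1/16$. Since $\|\widehat{\mathbf v}-\mathbf v\|^2\le4$, the two modifications lower the risk by at most $1/4+o(1)$. This proves (12).

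*The term $(k/n)^2$ in (b)(i).* Let $\delta=\beta\min\{1,b\}$, and run Algorithm 2 with $P=P_{\mathbf B_{\mathbf v}}$ and $P_0=P_{\mathbf B_0}$. Pinsker's inequality gives $\mathrm{TV}(P,P_0)\le\delta$, so $np\le k/16$.

Put $W=\log(L/L_0)$. Since $|L-L_0|\le\max\{L,L_0\}|W|$,

$$\Gamma\le\sum_{\mathbf B\in\{\mathbf B_{\mathbf v},\mathbf B_0\}}\mathbb E_{P_{\mathbf B}}\big[(1+|W|/\beta)^2\min\{L_{\mathbf B},n\}\big].$$

The two matrices differ in a single column, by a vector of norm at most $\sqrt2\beta$. Under either law, $|W|/\beta$ is therefore at most twice a $\chi^2_2$ variable. Splitting according to whether this variable exceeds $4\log n$ gives $\Gamma\le CN\log^2n$.

The law $G$ does not depend on $\mathbf v$. By Theorem 2, the mutual information is at most $CN\log^3n=o(d)$. Now (12) gives $\mathcal R(k)\ge c(k/n)^2$.

*Lower bound in (a).* Let $\eta^2=c_1d/(N\log n)\le1$ and $\delta=c_2\eta\beta/\log n$, with small constants $c_1,c_2$. Split $\mathbf x=(\mathbf u,\mathbf x_\perp)$ after its first $m$ coordinates, and put $w=\mathbf v^\top\mathbf x_\perp$. The first outcome can be written as

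$$y_1=\sqrt{b^2-\delta^2}\,u_1+z+e'.$$

Here $z\sim N(0,1/2)$ has covariance $\delta$ with $w$, and $e'\sim N(0,1/2+\delta^2)$ is independent noise.

Let $1+h_0(w,z)$ be the density of $(w,z)$ relative to the product of its marginals. Set $h_0$ to zero outside $\{|w|,|z|\le4\sqrt{\log n}\}$, and then center the result in each variable. Call the resulting function $h$. The formula for the bivariate normal density gives

$$\|h\|_\infty\le C\delta\log n\le\eta\beta,\qquad\|h-h_0\|_{L^1}\le Cn^{-8}.$$

Replacing $h_0$ by $h$ thus changes the law of the sample by $o(1)$ in total variation. It also preserves the marginals of $w$ and $z$.

Since $1+h=(1-\beta)+\beta(1+h/\beta)$, the modified sample can be generated as follows. Mark each index with probability $\beta$. Give $(w,z)$ the density $1+h/\beta$ at marked indices, and make them independent elsewhere. Our rule draws the marks from their conditional law given $\mathbf v$ and the data, and shuffles the marked labels uniformly.

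Condition on the marks. The unmarked pairs carry no information about $\mathbf v$. Let $\mathbf U,\mathbf w,\mathbf z$ collect the marked variables, and let $\mathcal D$ consist of $\mathbf U$ and the shuffled marked labels. The design is independent of $\mathbf v$, and the labels depend on $(\mathbf v,\mathbf X_\perp)$ only through $\mathbf w$. The information about $\mathbf v$ is therefore at most $I(\mathbf w;\mathcal D)$.

By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the channel $z\mapsto w$ contracts divergence from the marginal law by a factor of at most $2\eta^2$. The usual tensorization argument [1] gives

$$I(\mathbf w;\mathcal D)=\sum_iI(w_i;\mathcal D,w_{<i})\le2\eta^2\sum_iI(z_i;\mathcal D,z_{<i})=2\eta^2I(\mathbf z;\mathcal D).$$

Let $P^+$ be the law of $((\mathbf u,z),\mathbf y)$. Since $\mathbf z$ is independent of $\mathbf U$, Lemma 3 gives $I(\mathbf z;\mathcal D)\le CN_n(P^+)\log n$.

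The likelihood ratio of $P^+$ differs from $L=\prod_lL_l$ only in its first factor, whose mean is at most $2(1+b^2)$. As $\mathbb E\min\{1,L_1\}\ge1/2$, we obtain

$$N_n(P^+)\le C\,\mathbb E\min\Big\{\prod_{l\ge2}L_l,\ n\Big\}\le2CN.$$

The information about $\mathbf v$ is thus at most $C\eta^2N\log n\le d/48$. By (12), $\mathcal R(k)\ge\delta^2/4=c(k/n)^2d/(N\log^3n)$. ∎
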